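# A SHORT PROOF OF LINEAR CONVERGENCE FOR SVRG WITH TWO-POINT STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Xue, Yu and Zheng proved that their stochastic two-point stepsize gradient method converges linearly on smooth, strongly convex finite sums. We prove their theorem by one short induction. The induction hypothesis itself bounds the search direction, so the usual variance lemma is replaced by the triangle inequality. For condition number $\kappa$, the proof gives the factor $(1+e^{-2/\kappa})/2$ per epoch whenever the epoch length is at least $9\kappa^2$. Both numbers improve on the original ones, and the component functions need not be convex.

*2020 Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C25.

*Key words and phrases.* Stochastic optimization, variance reduction, two-point stepsize, linear convergence.

## 1. Introduction

Fitting a model to $n$ samples, as in regularized logistic regression or least squares, leads to a problem of the form

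$$
\min_{w\in\mathbb R^d}F(w)\triangleq\frac1n\sum_{i=1}^n f_i(w). \tag{1}
$$

We suppose that $F$ is $\mu$-strongly convex and that every $\nabla f_i$ is $L$-Lipschitz. We write $w_*$ for the minimizer and $\kappa=L/\mu\ge1$.

### 1.1. Background of SVRG

The stochastic variance reduced gradient (SVRG) method of Johnson and Zhang [5] solves Eq. (1) in epochs of $T$ steps. Epoch $k$ corrects its sampled gradients with the full gradient at a snapshot $\tilde w_k$. Tan, Ma, Dai and Qian [11] computed the learning rate from the long stepsize of Barzilai and Borwein [2]. The stochastic two-point stepsize gradient (STSG) method of Shao, Xue, Yu and Zheng [10] switches between the long and the short stepsize.

The main result of [10], Theorem 2.7, says that for $\theta=(1-e^{-1/\kappa})/2$ and

$$
T>\max\left\{\frac{2}{\log(1-2\theta)+2/\kappa},\ \frac{4\kappa^2}{\theta}+\kappa\right\}, \tag{2}
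$$

the snapshots of STSG satisfy

$$
\mathbb E\|\tilde w_k-w_*\|^2\le(1-\theta)^k\|\tilde w_0-w_*\|^2. \tag{3}
$$

Remarks 2 and 3 discuss a tacit hypothesis and the printed constants in that statement.

The proof in [10] follows [11], the closest earlier work. It splits the search direction at $w_*$ and bounds its second moment using co-coercivity of each $\nabla f_i$. It then derives a recursion involving both the iterate and the snapshot, and sums a geometric series. This gives the factor

$$
\bigl(1-2\mu\eta(1-L\eta)\bigr)^T+\frac{4L^2\eta}{\mu(1-L\eta)} \tag{4}
$$

for an epoch with learning rate $\eta$. The two terms are then estimated separately, each with its own threshold in Eq. (2).

Hu, Wright and Lessard [4] removed the constant $4$ from Eq. (4) by means of a matrix inequality. Tankaria and Yamashita [12] obtained a factor of the same form for second-order variants. Balamurugan and Bach [1] showed that SVRG can be analyzed without co-coercivity, for a forward-backward method with a prescribed stepsize.

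### 1.2. Motivation and organization

Our aim is to reach Eq. (3) without passing through Eq. (4). While the mean squared error is at most its value at the start of the epoch, the triangle inequality bounds the search direction. The textbook estimate for stochastic gradient descent with bounded second moments [8, Section 2.1] then applies, and it keeps the error below its starting value for one more step. A suitable induction hypothesis gives this bound and the final rate together.

The stepsize bounds are those of [10, 11], and we reprove them in one line. Using an induction hypothesis to control an error term is a familiar device, for example for delayed gradients [3] and temporal difference learning [7]. Epoch lengths of order $\kappa^2$ are also known for SVRG with last-iterate snapshots [6, 11]. The contribution here is the short proof.

Section 2 describes the method and proves the theorem. Section 3 gives two examples concerning the hypotheses, which the proof does not use. Section 4 concludes.

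## 2. Algorithm

We first record what is needed from convex analysis.

**Definition 2.1.** A differentiable function $F$ is $\mu$-strongly convex, where $\mu>0$, if for all $v,w$,

$$
F(w)\ge F(v)+\nabla F(v)^\top(w-v)+\tfrac\mu2\|w-v\|^2 .
$$

**Remark 1.** Suppose also that $\nabla F$ is $L$-Lipschitz. Then $s=w-v$ and $y=\nabla F(w)-\nabla F(v)$ satisfy the standard inequalities [9, Section 2.1]

$$
s^\top y\ge\mu\|s\|^2,\qquad s^\top y\ge\|y\|^2/L. \tag{5}
$$

For the first, add the defining inequality to its copy with $v$ and $w$ exchanged. For the second, $h(x)=F(x)-\nabla F(v)^\top x$ is minimized at $v$, so $h(v)\le h(w-y/L)\le h(w)-\|y\|^2/(2L)$. Exchange $v$ and $w$ and add again.

### 2.1. Preparation: Two-point stepsize

For consecutive snapshots, put $s=\tilde w_k-\tilde w_{k-1}$ and $y=\nabla F(\tilde w_k)-\nabla F(\tilde w_{k-1})$. The two stepsizes of [2] are

$$
\eta_k^{\rm long}=\frac{\|s\|^2}{s^\top y},\qquad \eta_k^{\rm short}=\frac{s^\top y}{\|y\|^2}.
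$$

By Eq. (5), both are defined and positive when $s\neq0$. When $s=0$ we set both equal to $1/L$, although any value in $[1/L,1/\mu]$ would do.

### 2.2. Algorithm

> **Algorithm 1** (STSG [10]). Given $\tilde w_0$, $\eta_0$, $T$ and $\epsilon\in(0,1)$, do the following for $k=0,1,\dots$
>
> 1. Compute $\nabla F(\tilde w_k)$.
> 2. If $k\ge1$, set $\eta_k=\eta_k^{\rm short}/T$ when $s^\top y<\epsilon$, and $\eta_k=\eta_k^{\rm long}/T$ otherwise.
> 3. Set $w_0=\tilde w_k$. For $t=0,\dots,T-1$, draw $i_t\in\{1,\dots,n\}$ and set
> $$\nu_t=\nabla f_{i_t}(w_t)-\nabla f_{i_t}(w_0)+\nabla F(w_0),\qquad w_{t+1}=w_t-\eta_k\nu_t.$$
> 4. Set $\tilde w_{k+1}=w_T$.

### 2.3. Convergence analysis

We use the assumptions of [10], except that the $f_i$ need not be convex.

**Assumption 1.** $F$ is $\mu$-strongly convex, and $\mathbb E[\nabla f_{i_t}(w)]=\nabla F(w)$ for every $w$, conditionally on all earlier draws. Independent uniform sampling has this property.

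**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz, and hence so is $\nabla F$.

**Lemma 2.2.** *For $k\ge1$, we have $1/L\le T\eta_k\le1/\mu$.*

*Proof.* For $s\ne0$, Eq. (5) and the Cauchy–Schwarz inequality give

$$
\frac1L\le\frac{s^\top y}{\|y\|^2}\le\frac{\|s\|^2}{s^\top y}\le\frac1\mu. \qquad\square
$$

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let $1/L\le T\eta_0\le1/\mu$. If $T\ge9\kappa^2$, then for all $k\ge0$,*

$$
\mathbb E\|\tilde w_k-w_*\|^2\le\rho^k\|\tilde w_0-w_*\|^2,\qquad\rho\triangleq\frac{1+e^{-2/\kappa}}2 .
$$

*Proof.* Translate so that $w_*=0$. Fix an epoch $k$ and condition on the earlier epochs, so that $w_0=\tilde w_k$ and $\eta=\eta_k$ are fixed. Put $q=1-2\mu\eta$. Since $\eta\le1/(T\mu)\le\mu/(9L^2)$, we have $0<q<1$ and $9L^2\eta^2\le\mu\eta=(1-q)/2$.

We show by induction that

$$
\mathbb E\|w_t\|^2\le\frac{1+q^t}{2}\,\|w_0\|^2,\qquad 0\le t\le T. \tag{6}
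$$

For $t=0$ this is an equality. Suppose it holds for some $t<T$, so that in particular $\mathbb E\|w_t\|^2\le\|w_0\|^2$. Assumption 2 and $\nabla F(0)=0$ give

$$
\|\nu_t\|\le L\|w_t-w_0\|+L\|w_0\|\le L\bigl(\|w_t\|+2\|w_0\|\bigr).
$$

Therefore $\mathbb E\|\nu_t\|^2\le3L^2\bigl(\mathbb E\|w_t\|^2+2\|w_0\|^2\bigr)\le9L^2\|w_0\|^2$. The conditional mean of $\nu_t$ is $\nabla F(w_t)$, and $w_t^\top\nabla F(w_t)\ge\mu\|w_t\|^2$ by Eq. (5). Hence

$$
\begin{aligned}
\mathbb E\|w_{t+1}\|^2
&=\mathbb E\|w_t\|^2-2\eta\,\mathbb E\bigl[w_t^\top\nabla F(w_t)\bigr]+\eta^2\,\mathbb E\|\nu_t\|^2\\
&\le q\,\mathbb E\|w_t\|^2+\frac{1-q}2\|w_0\|^2
\ \le\ \frac{1+q^{t+1}}2\|w_0\|^2 ,
\end{aligned}
$$

which proves Eq. (6).

Since $q^T\le e^{-2\mu\eta T}\le e^{-2/\kappa}$, the case $t=T$ gives $\mathbb E\|\tilde w_{k+1}\|^2\le\rho\|\tilde w_k\|^2$. Take total expectations and iterate over $k$. $\square$

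**Corollary 1** (containing [10, Theorem 2.7]). *Let Assumptions 1 and 2 hold, and let $1/L\le T\eta_0\le 1/\mu$. If $0<\theta\le(1-e^{-2/\kappa})/2$ and $T\ge4\kappa^2/\theta$, then Eq. (3) holds. In particular, it holds for $\theta=(1-e^{-1/\kappa})/2$ under Eq. (2).*

*Proof.* Since $e^2<9$, we have $\theta<4/9$ and thus $T>9\kappa^2$. Also $\rho\le1-\theta$. $\square$

**Remark 2.** The condition on $\eta_0$ is tacit in [10]. The stepsize bounds are proved there for $k>0$ and then applied to every epoch, including $k=0$. Example 1 shows that Eq. (3) is false for unrestricted $\eta_0$. For arbitrary $\eta_0$, our proof still applies to every epoch after the first, and gives

$$
\mathbb E\|\tilde w_k-w_*\|^2\le\rho^{k-1}\,\mathbb E\|\tilde w_1-w_*\|^2,\qquad k\ge1.
$$

**Remark 3.** The constants are inconsistent in the text of [10] available to us. Its statement shows $\theta=(1-\mu/L)/2$ and $4L/(\theta\mu^2)$. Its proof uses $4L^2/(\theta\mu^2)$ and an exponential expression for $\theta$ with range $(0,0.32)$. Section 1.1 gives the reading that agrees with that proof and with the rate announced in the abstract of [10]. Section 3 shows that each of the two variants in the statement makes the theorem false.

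The choice of formula for $\theta$ does not affect our claim. The argument of [10] needs the denominator $\log(1-2\theta)+2/\kappa$ in Eq. (2) to be positive, and Corollary 1 covers every such $\theta>0$. It also covers the endpoint $\theta=(1-e^{-2/\kappa})/2$, where the denominator vanishes. This is the value stated in Theorem 3.8 of the arXiv version of [11].

**Remark 4.** For $\theta=(1-e^{-1/\kappa})/2\le1/(2\kappa)$, Eq. (2) forces $T>8\kappa^3$, whereas Theorem 2.3 needs only $T\ge9\kappa^2$. The switching rule plays no part in the proof. The theorem therefore holds for any choice between the two stepsizes based on earlier epochs, including the method of [11].

## 3. Examples

Both examples have convex components and $w_*=0$.

**Example 1** (the first learning rate). Take $n=1$, $F(a,b)=(\mu a^2+Lb^2)/2$ and $\tilde w_0=(1,0)$. Then $\|\tilde w_1\|^2=(1-\mu\eta_0)^{2T}$, so Eq. (3) fails at $k=1$ when $\eta_0$ is very small or very large.

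For $\eta_0=1/(TL)$, Bernoulli's inequality gives $\|\tilde w_1\|^2\ge1-2/\kappa$. Thus the order $1/\kappa$ of $1-\rho$ cannot be improved. In particular, Eq. (3) fails with $\theta=(1-1/\kappa)/2$ when $\kappa>5$, for every $T$.

**Example 2** (the epoch length). Take $d=1$, $n=2$, independent uniform sampling, $\tilde w_0=1$ and $\eta_0=1/(T\mu)$. With $w^+=\max\{w,0\}$, let

$$
f_1(w)=\frac\mu2w^2+\frac{L-\mu}2(w^+)^2,\qquad f_2(w)=\frac\mu2w^2 .
$$

We claim that $\mathbb E\,\tilde w_1^2>1$ whenever $\kappa\le T<(\kappa-1)^2/684$.

Put $p=1-1/T$ and $u=(\kappa-1)/T\le p$. The first epoch is

$$
w_{t+1}=pw_t-\frac u2w_t^+\pm\frac u2(1-w_t^+),
$$

with independent fair signs. Both maps are nondecreasing and send $1$ below $1$, so $w_t\le1$ throughout. It follows that

$$
\mathbb Ew_{t+1}=p\,\mathbb Ew_t-\frac u2\mathbb Ew_t^+,\qquad
\mathbb Ew_{t+1}^2\ge p^2\,\mathbb Ew_t^2+\frac{u^2}4-\frac{3u}2\mathbb Ew_t^+ .
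$$

Let $S=u\sum_{t<T}\mathbb Ew_t^+$. Since $1/3\le p^j\le1$ for $0\le j<T$, iteration gives

$$
\mathbb Ew_T\le1-\frac S6,\qquad\mathbb Ew_T^2\ge\frac{Tu^2}{36}-\frac{3S}2 .
$$

If $\mathbb Ew_T^2\le1$, then $\mathbb Ew_T\ge-1$, so $S\le12$. This gives $(\kappa-1)^2/T=Tu^2\le684$, a contradiction, and the claim follows.

Thus the order $\kappa^2$ in Theorem 2.3 cannot be lowered if the bound is to hold for every $k$. Nor can $4\kappa^2/\theta$ be replaced by $4L/(\theta\mu^2)$ in Eq. (2). For $\kappa=3000$ and large $\mu$, that condition would admit $T=9000$, which lies in the range above.

## 4. Conclusions

The linear convergence of STSG follows from the range of the two-point stepsizes and the single invariant in Eq. (6). The proof needs no separate variance lemma, no co-coercivity of the components, no geometric series and no balancing of two thresholds. It recovers the theorem of [10] with a smaller contraction factor and a shorter epoch, and it allows nonconvex components.
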